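# An Entropy Threshold for Estimating Generic Index Directions from Many Discrete Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Root-$n$ theory for index models with an unknown link assumes a continuous predictor. We show that Shannon entropy can replace continuity, and we determine how much is needed. Consider $d$ indices, a nondegenerate link with $s>d$ bounded derivatives, and a standardized discrete predictor of dimension $p\to\infty$ and entropy $H\gg\log p$. The predictor has light tails, concentrated length, separated support, and the equipartition property. Its components may be dependent, under a stronger nondegeneracy condition on the link. If $n\ge p^{3s}$ and $\log n\le(1-\epsilon)2sH/d$, then all but a vanishing fraction of index spaces can be estimated at the rate $\sqrt{p/n}$, with no first-order loss from not knowing the link. If $\log n\ge(1+\epsilon)2sH/d$ and the errors are normal, no estimator attains this rate. For one generic index, independent fair binary predictors, and normal errors, we find the minimax exponent at every exponential sample size. Past the threshold the error decreases like $n^{-1/3}$, then more slowly, and finally its exponent stops improving.

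*Key words and phrases:* Discrete predictors, minimax rate, Shannon entropy, single-index models, sufficient dimension reduction.

## 1. Introduction

An index model lets a response depend on the predictors through a few linear combinations and an unknown link. In surveys, genetics, and medical records, every predictor may be a count or an indicator. We ask when the index directions can then be estimated at the usual rate.

The root-$n$ theory of Ichimura (1993), Xia et al. (2002), Cui, Härdle, and Zhu (2011), and Ma and Zhu (2013) needs a continuously distributed index. Horowitz and Härdle (1996) allow discrete predictors alongside a continuous one, and the recent efficiency results of Xu et al. (2026) are for normal predictors. The restriction has a reason. Almost every direction separates the points of a finite support, so without control of the link almost every direction fits the data (Bierens and Hartog (1988)). Work on purely discrete designs has therefore concentrated on partial identification (Komarova (2013); Khan, Komarova, and Nekipelov (2024)). In high dimensions, Ai et al. (2014) allow binary predictors, with an error term that does not decrease with $n$. Bruna, Pillaud-Vivien, and Zweig (2023) treat non-normal designs with a known link.

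Zhang and Yin (2015) proposed maximizing the Hilbert-Schmidt independence criterion, partly to avoid the need for a continuous predictor, and they report simulations with Bernoulli and Poisson designs. Their theory assumes that the index is independent of its orthogonal complement. By the Darmois-Skitovich theorem, this fails for independent discrete components once two coefficients are nonzero. They appeal to Hall and Li (1993) for the view that the assumption is harmless when $p$ is large. An approximation of that kind does not by itself control the bias at the scale $n^{-1/2}$.

In this article we determine how far a large $p$ can compensate for discreteness. Under the conditions of Section 2.1, and for all but a vanishing fraction of index spaces, the boundary of parametric estimation is
$$\log n=\frac{2s}{d}\,H(\mathbf X).$$
Here $s>d$ is the smoothness of the link, $d$ is the number of indices, and $H(\mathbf X)$ is the Shannon entropy. Below the boundary, provided $n\ge p^{3s}$, we construct an estimator that behaves as if the link were known. Above it, under normal errors, no estimator has the parametric rate. For one index and independent fair binary predictors we also find the optimal exponent above the boundary. We know of no earlier root-$n$ theorem for a nonparametric link and purely discrete predictors.

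Section 2 contains the conditions, the estimator, and the results. Section 3 evaluates the thresholds in examples, and Section 4 is a short discussion. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Definitions

We observe $n$ independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R^q$, where
$$Y=g(B^\top\mathbf X)+\varepsilon,\qquad B^\top B=I_d,\qquad E(\varepsilon|\mathbf X)=0,\qquad E(e^{|\varepsilon|^2/K^2}|\mathbf X)\le2.\tag{2.1}$$
The target is $\mathcal S=\mathrm{span}(B)$. If $Y$ is the indicator vector of a categorical response, (2.1) says that $Y\perp\!\!\!\perp\mathbf X\,|\,B^\top\mathbf X$. By *normal errors* we mean $\varepsilon\sim N(0,\sigma^2I_q)$, independent of $\mathbf X$, with $\sigma>0$ fixed.

The loss is the operator norm $\Delta(\hat{\mathcal S},\mathcal S)=\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|$, and $Q_B=I-P_{\mathcal S}$. Limits are taken as $p\to\infty$. The integers $d$, $q$, $s\ge d+1$ and the constants $K,L,\lambda>0$ are fixed.

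The predictor is discrete, with mass function $\mu$ and entropy $H=-E\log\mu(\mathbf X)$. We work in the standardized scale and assume the following throughout.

**(A1)** $E\mathbf X=0$, $E\mathbf X\mathbf X^\top=I_p$, $Ee^{|u^\top\mathbf X|/K}\le2$ for all unit $u$, and $|\mathbf X|^2/p\to1$ in probability.

**(A2)** Distinct support points are at distance at least $1/K$.

**(A3)** $H/\log p\to\infty$, and $-\log\mu(\mathbf X)/H\to1$ in probability.

After standardization, these conditions hold for independent components whose laws come from a finite list of nondegenerate integer-valued laws with an exponential moment. They also hold for a stationary Markov chain on a finite set of at least two reals with positive transition probabilities. For such a chain, conditioning on alternate components bounds the covariance below. Then (A1) and (A2) follow from the convex concentration inequality of Samson (2000), and (A3) is the Shannon-McMillan theorem.

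Let $\|g\|_s$ be the largest essential supremum of the norms of the derivatives of $g$ of orders $0,\dots,s$. Write $\dot g$ for the Jacobian, $\sigma_d$ for the $d$th singular value, and $N$ for a standard normal vector in $\mathbb R^d$. The link class $\mathcal G$ consists of all $g$ with $\|g\|_s\le L$ that satisfy one of the following conditions, chosen in advance.

**(L1)** *For independent components of $\mathbf X$:* $E\{\dot g(N)^\top\dot g(N)\}\succeq\lambda I_d$.

**(L2)** *For general $\mathbf X$:* $\sigma_d\{E\dot g(N)\}\ge\lambda$ and $P[\sigma_d\{\dot g(N)\}<\lambda]\le1/(100K^4)$.

Condition (L1) says only that all $d$ indices matter. For $d=q=1$, a link with $Eg'(N)\ne0$ and $g'\ne0$ almost everywhere satisfies (L2) for small $\lambda$. Dependent designs do need more than (L1). If $\mathbf X$ always lies in one of two orthogonal subspaces, an even link cannot distinguish a direction from its reflection. We take $L$ and $\lambda$ such that $\mathcal G$ contains a $\|\cdot\|_s$-ball, with center $g_0$ say.

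**Definition 1.** Sets $\Theta_p$ of $d$-dimensional subspaces are *generic* if their uniform probability tends to one. A rate $r_p$ is *attainable* if some estimator has $\Delta(\hat{\mathcal S},\mathcal S)=O_P(r_p)$ uniformly over $g\in\mathcal G$ and over $\mathcal S$ in some generic sets. It is *unattainable* if
$$\sup_{\mathcal S\in\Theta_p,\ g\in\mathcal G}P\{\Delta(\hat{\mathcal S},\mathcal S)>Cr_p\}\to1$$
for every estimator, every constant $C$, and all sets $\Theta_p$ with uniform probability bounded away from zero.

Some directions must be excluded. With binary predictors, the index $2X_1+X_2$ takes four values, and a small change in the ratio of its coefficients can be absorbed by the link.

### 2.2. A property of generic projections

**Proposition 1.** *Let $0<\epsilon<1$ and $\delta^{-d}=e^{(1-\epsilon)H}$. There are generic sets on which, uniformly,*
$$\sup_F\Big[\,|EF(B^\top\mathbf X)-EF(N)|+\big|Q_BE\{\mathbf XF(B^\top\mathbf X)\}\big|\,\Big]\to0,\tag{2.2}$$
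*where $F$ ranges over real functions bounded by one with Lipschitz constant at most $1/\delta$.*

At a fixed resolution, these are the phenomena found by Diaconis and Freedman (1984) and Hall and Li (1993); see also Leeb (2013). Proposition 1 says that they persist down to cells that hold only about $e^{\epsilon H}$ typical support points. The proof averages a squared Fourier transform over directions, as in Kaufman (1968).

### 2.3. Estimation

Put
$$n_1=\lfloor n/\log n\rfloor,\qquad \nu=n^{-s/(2s+d)},\qquad \delta=n^{-1/(2s)}/\log n .$$
Steps 1 and 2 use the first $n_1$ observations, and Steps 3 and 4 use the rest.

**Step 1:** Choose a search region. Under (L1), take the orthonormal $p\times d$ matrices whose rows have length at most $p^{-1/4}$. Under (L2), take those whose span is within $r_0$ of the leading $d$-dimensional left singular space of $\sum\mathbf X_iY_i^\top$. Here $r_0>0$ is a small number depending only on the fixed constants.

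**Step 2:** Take a minimal $\nu$-net of the orthonormal $p\times d$ matrices, and a minimal $\nu$-net of $\{h:\|h\|_s\le L\}$ in the supremum norm on $\{|v|\le\log^2n\}$. Let $(\tilde B,h)$ minimize $\sum|Y_i-h(\tilde B^\top\mathbf X_i)|^2$ over these nets, with $\tilde B$ in the search region.

**Step 3:** Set $\tilde V_i=\tilde B^\top\mathbf X_i$ and divide $\mathbb R^d$ into cubes of side $\delta$. On each cube let $\psi=(1,\dots)^\top$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform probability on the cube. Retain a cube if the average of $\psi\psi^\top$ over the $\tilde V_i$ in it is at least $I/2$.

**Step 4:** Over the retained observations, minimize
$$\sum\big|Y_i-\pi(\tilde V_i)-\dot h(\tilde V_i)\Gamma^\top\mathbf X_i\big|^2,$$
where $\pi$ is a polynomial of degree less than $s$ on each cube and $\tilde B^\top\Gamma=0$. Set $\hat{\mathcal S}=\mathrm{span}(\tilde B+\hat\Gamma)$.

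Step 4 is a Gauss-Newton step related to that of Xia et al. (2002). The link is removed by piecewise polynomials, as in Chen (1988). The mass function $\mu$ and the entropy $H$ are not used.

### 2.4. Asymptotic properties

For $p\times d$ matrices $U$ with $B^\top U=0$, put $z_U(x)=\dot g(B^\top x)U^\top x$. Define the information operator on these matrices by $\langle U,\mathcal IU'\rangle=E(z_U^\top z_{U'})$, with the trace inner product.

**Theorem 1.** *Assume (A1)-(A3) and either (L1) or (L2). If $n\ge p^{3s}$ and $\log n\le(1-\epsilon)2sH/d$ for a fixed $\epsilon>0$, then the estimator of Section 2.3 attains the rate $\sqrt{p/n}$. Moreover, uniformly over the same parameters and over nonrandom $A$ with $B^\top A=0$ and $\|A\|_F=1$,*
$$\sqrt n\,\mathrm{tr}(A^\top P_{\hat{\mathcal S}}B)=\frac1{\sqrt n}\sum_{i=1}^nz_{\mathcal I^{-1}A}(\mathbf X_i)^\top\varepsilon_i+o_P(1).\tag{2.3}$$
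*If $\mathrm{Var}(\varepsilon|\mathbf X)=\sigma^2I_q$ with $\sigma>0$ fixed, the left side divided by $\sigma\langle A,\mathcal I^{-1}A\rangle^{1/2}$ converges in distribution to $N(0,1)$.*

For normal errors, this variance is the Cramér-Rao bound in the submodel where $g$ is known and $B$ moves orthogonally to $\mathcal S$.

**Theorem 2.** *Assume (A1)-(A3) and normal errors. If $\log n\ge(1+\epsilon)2sH/d$ for a fixed $\epsilon>0$, then the rate $\sqrt{p/n}$ is unattainable. This remains true if $\mu$ is known and $\mathcal G$ is replaced by any fixed $\|\cdot\|_s$-ball.*

The threshold has a simple explanation. The typical support points project to a set with spacing about $e^{-H/d}$. A link with $s$ derivatives can be changed by about $e^{-sH/d}$ at each of these points separately. This freedom matters once it exceeds the sampling error.

### 2.5. Rates beyond the threshold

Let $h_2$ be the binary entropy function in bits, and put
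$$T(\rho)=h_2(\rho)+\rho\log_2(2^{s+1}-2),\qquad \rho_0=1-2^{-s},\qquad\rho_1=1-\frac1{2^{s+1}-1}.$$
Then $T(\rho_0)=s+\rho_0$, and $T$ increases on $[\rho_0,\rho_1]$ to its maximum $\log_2(2^{s+1}-1)$. Define
$$e_s(\gamma)=\begin{cases}\gamma/2,&0<\gamma\le2s,\\ (\gamma+s)/3,&2s\le\gamma\le2s+3\rho_0,\\ T(\rho),&\gamma=2T(\rho)+\rho\ \text{ with }\rho_0\le\rho\le\rho_1,\\ T(\rho_1),&\gamma\ge2T(\rho_1)+\rho_1.\end{cases}$$

**Theorem 3.** *Let $\mathbf X$ be uniform on $\{-1,1\}^p$, let $d=q=1$ and $s\ge2$, and assume (L1) and normal errors. If $p^{-1}\log_2n\to\gamma\in(0,\infty)$, then the rate $2^{-tp}$ is attainable for $t<e_s(\gamma)$ and unattainable for $t>e_s(\gamma)$.*

In the second range the optimal error is $(n2^{sp})^{-1/3}$, up to a factor $2^{o(p)}$. There a rotation by an angle $\theta$ can be detected only at unusually tight clusters of $s+1$ index values. These carry a fraction of about $\theta2^{sp}$ of the data, so detection requires $n\theta^3\,2^{sp}\gtrsim1$. In the third range only clusters with atypical Hamming distances are tight enough. In the fourth, the tightest clusters have been used.

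## 3. Numerical Values

For one index, $s=2$, and independent identically distributed components, the critical sample size is $e^{4H}$, up to a factor $e^{o(p)}$. Table 1 evaluates it. These values come from the asymptotic formula and are not simulation results.

Table 1. Critical sample sizes for $d=1$ and $s=2$.

| Component law | Entropy per component (nats) | $e^{4H}$ |
|---|---|---|
| Bernoulli(0.1) | 0.325 | $3.67^p$ |
| Bernoulli(0.5) | 0.693 | $16^p$ |
| Poisson(1) | 1.305 | $185^p$ |

The first two designs have equally many support points but very different thresholds. The third has infinite support and a finite threshold. For Bernoulli(0.5), the ranges of Theorem 3 meet at $\gamma=4$, $6.25$, and $6.47$.

## 4. Discussion

Under our conditions, $(1+\epsilon)(d/2s)\log n$ nats of entropy are enough for the usual first-order inference on a generic index space, and the constant $d/2s$ cannot be lowered. The index need not be independent of its complement.

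The results are asymptotic in $p$. They take $d$, $s$, the bounds defining the model, and the standardization as given. Step 2 is a search for which we claim no efficient algorithm. The behavior inside the critical window remains open, as does the exponent beyond the threshold for designs other than that of Theorem 3.

## Appendix

The letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $\log n$. Uniform statements are proved along arbitrary sequences of parameters. We write $\Xi$ for a $p\times d$ matrix with independent $N(0,1/p)$ entries. Its span is uniform, and $\Xi^\top\Xi\to I_d$ in probability.

### A.1. Generic projections

**Proof of Proposition 1.** It suffices to prove convergence in probability in (2.2), with $\Xi$ in place of $B$ and Lipschitz bound $2/\delta$. Bessel's inequality gives, for any scalar $G$,
$$|E(\mathbf XG)|^2\le\mathrm{Var}(G).\tag{A.1}$$
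Choose $\tau_p\to0$ so that
$$\mathcal T=\{x:\mu(x)\le e^{-(1-\epsilon/2)H},\ \big||x|^2/p-1\big|\le\tau_p\}$$
has probability tending to one. By (A.1), inserting $1_{\mathcal T}(\mathbf X)$ in the expectations costs $o(1)$. Put
$$a(t)=E(1_{\mathcal T}e^{it^\top\Xi^\top\mathbf X}),\qquad b(t)=Q_\Xi E(1_{\mathcal T}\mathbf Xe^{it^\top\Xi^\top\mathbf X}),\qquad\Lambda=p/\delta.$$
We claim that
$$E_\Xi\int_{|t|\le\Lambda}\big\{|a(t)-e^{-|t|^2/2}|^2+|b(t)|^2\big\}\,dt\to0.\tag{A.2}$$

Let $E'$ denote expectation over independent copies $\mathbf X,\mathbf X'$, restricted to $\mathcal T^2$. Write $\zeta=\mathbf X^\top\mathbf X'$ and $k=\exp\{-|t|^2|\mathbf X-\mathbf X'|^2/(2p)\}$. Then
$$E_\Xi|a|^2=E'k,\qquad E_\Xi|b|^2\le E'(\zeta k)\le2pE'k.$$
By (A1), $E\zeta^2=p$, $E\zeta^4=O(p^2)$, and pairs in $\mathcal T^2$ with $|\zeta|>p/4$ have probability $O(e^{-c\sqrt p})$. All other pairs have $k\le e^{-|t|^2/2}$. Separating the diagonal, and using (A2) off it,
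$$\int_{\log p<|t|\le\Lambda}E'k\,dt\le\int_{|t|>\log p}e^{-|t|^2/2}dt+Cp^{d/2}e^{-c\sqrt p}+C\Lambda^de^{-(1-\epsilon/2)H}=o(1/p).$$
This settles the high frequencies.

For $|t|\le\log p$, pairs with $|\zeta|>p/4$ contribute negligibly to all the integrals below. Put $\alpha(x)=e^{-|t|^2|x|^2/(2p)}$. Since $|\mathbf X-\mathbf X'|^2/p\to2$ in probability,
$$E_\Xi|a-e^{-|t|^2/2}|^2=E'k-2e^{-|t|^2/2}E(1_{\mathcal T}\alpha)+e^{-|t|^2}\to0 .$$
Since $Q_\Xi\Xi=0$, we may replace the factor $\mathbf X$ in $b$ by $\mathbf X-i\Xi t$ and then drop $Q_\Xi$. Gaussian integration gives
$$E_\Xi|b|^2\le E'(k\zeta)+|t|^2E'\{k(1-|\mathbf X-\mathbf X'|^2/p)\}.$$
The second term tends to $-|t|^2e^{-|t|^2}$. Expanding $k=\alpha(\mathbf X)\alpha(\mathbf X')e^{|t|^2\zeta/p}$, the first is
$$|E(1_{\mathcal T}\alpha\mathbf X)|^2+|t|^2E'\{\alpha(\mathbf X)\alpha(\mathbf X')\zeta^2/p\}+O(p^{-1/2}|t|^4e^{-|t|^2/2}).$$
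This tends to $|t|^2e^{-|t|^2}$, by (A.1) and the moments of $\zeta$. Apart from the negligible pairs, every term is dominated by $C(1+|t|^4)e^{-|t|^2/2}$. Hence (A.2) holds.

Let $\omega$ be an independent random vector with a Schwartz density whose Fourier transform vanishes outside the unit ball. Adding $\omega/\Lambda$ to the argument of $F$ costs $O(1/p)$, by (A.1). After this change, both terms of (2.2) are integrals of $F$ against densities whose $L^2$ norms tend to zero in probability, by (A.2) and Plancherel's theorem. This handles the restriction of $F$ to a ball of fixed radius $R$. The rest contributes $O(1/R)$, by Chebyshev's inequality and (A.1). Let $R\to\infty$. $\square$

### A.2. Estimation below the threshold

**Lemma 1.** *Let $\delta\to0$, and let $P$ run through laws of $(V,z)\in\mathbb R^d\times\mathbb R$ with $Pz^4\le C$. Suppose that*
$$\kappa=\sup_F\big[|PF(V)-EF(N)|+|P\{zF(V)\}|\big]\to0,$$
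*with $F$ as in (2.2). Let $\Pi$ be the $L^2(P)$ projection onto functions of $V$ that are polynomials of degree less than $s$ on each cube of a grid of side $\delta$. Then $\|\Pi z\|_{L^2(P)}\to0$. Also, the cubes $J$ for which $P(\psi\psi^\top|J)\succeq I/2$ fails have total probability tending to zero.*

**Proof.** Let $G$ be bounded by one and a polynomial of degree at most $2s$ on each cube. Take a cutoff $\chi$ that vanishes on the faces, equals one at distance $\sqrt\kappa\,\delta$ or more from them, and has Lipschitz constant $1/(\sqrt\kappa\,\delta)$. Applying the hypothesis to multiples of $1-\chi$ and $\chi G$ gives
$$P(1-\chi)+|P(\chi G)-E(\chi G)(N)|+|P(z\chi G)|\le C\sqrt\kappa.$$
By the Cauchy-Schwarz inequality, $|PG-EG(N)|+|P(zG)|\to0$ uniformly in $G$.

The normal density is within $O(\delta)$ in $L^1$ of a function constant on cubes. Choosing signs cube by cube, we obtain
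$$\kappa'=\sum_JP(J)\big\{\|P(\psi\psi^\top|J)-I\|+|P(z\psi|J)|\big\}\to0.$$
The cubes on which the expression in braces exceeds $\sqrt{\kappa'}$ have probability at most $\sqrt{\kappa'}$. They contribute $o(1)$ to $\|\Pi z\|^2$, since $Pz^4\le C$. Every other cube has $P(\psi\psi^\top|J)\succeq I/2$ and contributes at most $2\kappa'P(J)$. $\square$

For the rest of Section A.2, assume the conditions of Theorem 1. The $\delta$ of Section 2.3 satisfies $\delta^{-d}\le e^{(1-\epsilon/2)H}$ for large $p$. Take the sets of Proposition 1 for $\epsilon/2$, and require also that the rows of $B$ have length at most $p^{-1/3}$. These sets are generic.

Write $V=B^\top\mathbf X$. Since $\dot g$ is bounded and Lipschitz, the law of $V$ together with any component of $z_U$ satisfies the hypothesis of Lemma 1, uniformly over $\|U\|_F=1$.

**Lemma 2.** *For large $p$, $\mathcal I\succeq cI$. With probability tending to one, both $\theta=\|Q_B\tilde B\|_F$ and $D=\|h(\tilde B^\top\mathbf X)-g(V)\|_{L^2(\mu)}$ are $\tilde O(\nu)$.*

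**Proof.** *Information.* Under (L2), let $\|U\|_F=1$. Then $E|U^\top\mathbf X|^4\le24K^4$, and $P[\sigma_d\{\dot g(V)\}<\lambda/2]\le1/(100K^4)+o(1)$. The Cauchy-Schwarz inequality gives $E|z_U|^2\ge\lambda^2/8$.

Under (L1), let $U$ be bounded with $B^\top U=0$. At most $Cp^{1/2}$ rows of $U$ have length above $2p^{-1/4}$, and these rows contribute $o_P(1)$ to $V$. Apply Lindeberg's theorem to the other rows. Along a subsequence, $(V,U^\top\mathbf X)$ converges in law to $(N,W)$, with $W$ independent of $N$. If there are no such long rows, $W$ is normal. Along a further subsequence $g$ converges locally in $C^1$. Uniform integrability gives $E|z_U|^2\ge\lambda\|U\|_F^2-o(1)$.

*Prediction error.* Under (L2), Proposition 1 and Stein's identity give $E(\mathbf XY^\top)=B\{E\dot g(N)\}^\top+o(1)$. The sampling error is $O_P(\sqrt{p/n_1})$, so the singular space in Step 1 is consistent. Thus, under either condition, the search region contains a net point within $\nu$ of $B$ with probability tending to one. Some admissible pair then has $L^2(\mu)$ error $O(\nu)$.

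The logarithm of the number of pairs is $\ell=\tilde O(\nu^{-d/s}+p)=\tilde O(n\nu^2)$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Apply Bernstein's inequality and a union bound. For every pair, the empirical excess squared loss differs from its expectation by at most half that expectation plus $C\ell/n_1$. Hence $D=\tilde O(\nu)$.

*Localization.* Under (L2), $\theta\le2\sqrt d\,r_0$ with probability tending to one. Under (L1), $D\to0$ forces $\theta\to0$. To see this, write $\tilde B=BM+U$ with $B^\top U=0$ and pass to limits as above. Then $W$ is normal, and $h(M^\top v+w)=g(v)$ for all $v$ and all $w$ in the support of $W$. If $M$ is singular, $g$ is constant along a direction. The same holds if $M$ is invertible and $W\ne0$. Both contradict (L1), so $W=0$.

*Rate.* Rotate $\tilde B$, together with $h$ and the grid, so that $B^\top\tilde B$ is symmetric and nonnegative definite. This does not change $\hat{\mathcal S}$. Then $\tilde B=B+U+O(\theta^2)$, with $U=Q_B\tilde B$. Putting $f=h-g$, we have in $L^2(\mu)$
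$$h(\tilde B^\top\mathbf X)-g(V)=f(V)+z_U+\dot f(V)U^\top\mathbf X+O(\theta^2).$$
Apply $I-\Pi$ for the law of $V$. Taylor's theorem and Lemma 1 give
$$D\ge\theta\{c-o(1)-C\|\dot f(V)\|_4-C\theta\}-C\delta^s.\tag{A.3}$$
Also $\|f(V)\|_2\le D+C\theta$. By the Arzelà-Ascoli theorem and the convergence of $V$ to $N$, any sequence with $\|f\|_s\le2L$ and $\|f(V)\|_2\to0$ has $\|\dot f(V)\|_4\to0$. So for small $r_0$ and large $p$, the expression in braces in (A.3) exceeds $c/2$. Therefore $\theta\le C(D+\delta^s)$. $\square$

**Proof of Theorem 1.** Condition on a first sample satisfying Lemma 2. Let $P_n$ and $\|\cdot\|_n$ be the empirical law and $L^2$ norm of the second sample. Since $s\ge d+1$, each of
$$\nu/\delta,\qquad\sqrt n\,\nu^2/\delta,\qquad\sqrt n\,\nu\delta^{s-1},\qquad\sqrt p\,\nu\tag{A.4}$$
is $O(n^{-c})$. For the second, this follows from $4s^2>(s+1)(3s-1)$. Also $E\|(P_n-P)\mathbf X^{\otimes4}\|_F^2=O(p^4/n)\to0$. Thus $\sup_{|u|=1}P_n(u^\top\mathbf X)^4\le C$ with probability tending to one.

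We first verify the hypothesis of Lemma 1 for $P_n$ and $(\tilde V,z_U)$. Replacing $\tilde V$ by $V$ costs $O_P(\theta/\delta)$. Cover the ball of radius $\log n$ by $m=\tilde O(n^{d/(2s)})$ cells of side $\delta/\log n$. Replacing $F$ by a function constant on these cells and zero elsewhere costs $o_P(1)$. Summing over cells, the supremum of $|(P_n-P)F|+|(P_n-P)z_UF|$ over such functions and over $\|U\|_F=1$ has expectation $O(\sqrt{mp/n})=o(1)$. Lemma 1 therefore applies to the empirical projection $\Pi$, and
$$\sup_{\|U\|_F=1}\|\Pi z_U\|_n=o_P(1),\qquad P_n(\mathcal R)\to1\ \text{in probability},\tag{A.5}$$
where $\mathcal R$ is the set of retained observations.

On a retained cube, the gradient of a polynomial of degree less than $s$ is at most $C/\delta$ times the empirical root mean square of the polynomial. Apply this to the Taylor polynomials of $f=h-g$. Since $\|f(\tilde V)\|_n=O_P(D+\theta)$,
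$$\|1_{\mathcal R}\dot f(\tilde V)\|_n=\tilde O_P(\nu/\delta+\delta^{s-1}).\tag{A.6}$$
Put $\Gamma=Q_{\tilde B}B$. Then $B=\tilde B+\Gamma+O(\theta^2)$ and $\max_i|\Gamma^\top\mathbf X_i|=\tilde O_P(\nu)$. By (A.4), (A.6), and $\delta^s=o(n^{-1/2})$,
$$Y_i=\pi(\tilde V_i)+\dot h(\tilde V_i)\Gamma^\top\mathbf X_i+\varepsilon_i+r_i,\qquad\|1_{\mathcal R}r\|_n=o_P(n^{-1/2}),$$
where $\pi$ is the piecewise Taylor polynomial of $g$.

The map $U\mapsto Q_{\tilde B}U$ is a bijection from $\{B^\top U=0\}$ to $\{\tilde B^\top U=0\}$, and it moves $U$ by $O(\theta\|U\|)$. Define operators into $L^2(P_n)$ by
$$ZU=z_U,\qquad \tilde ZU=(I-\Pi)1_{\mathcal R}\,\dot h(\tilde V)(Q_{\tilde B}U)^\top\mathbf X.$$
By (A.5), (A.6), and the fourth moment bound, $\|\tilde Z-Z\|=o_P(1)$. Also $Z^*Z=\mathcal I+O_P(p/\sqrt n)$. Hence the least squares operator satisfies
$$\tilde Z^+=(\tilde Z^*\tilde Z)^{-1}\tilde Z^*=\mathcal I^{-1}Z^*+o_P(1)$$
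in operator norm. Step 4 gives $\hat\Gamma-\Gamma=Q_{\tilde B}\hat U$, with $\hat U=\tilde Z^+\varepsilon+o_P(n^{-1/2})$.

Given the predictors, the errors are independent and centered, with bounded covariance. Computing conditional variances gives
$$\|\hat U\|_F=O_P(\sqrt{p/n}),\qquad \langle A,\hat U-\mathcal I^{-1}Z^*\varepsilon\rangle=o_P(n^{-1/2}).$$
By (A.4), $\tilde B+\hat\Gamma=B+\hat U+o_P(n^{-1/2})$. It follows that
$$P_{\hat{\mathcal S}}-P_{\mathcal S}=\hat UB^\top+B\hat U^\top+o_P(n^{-1/2}).$$
Since $n_1=o(n)$, this proves the rate and (2.3). Lyapunov's theorem gives the normal limit. $\square$

### A.3. Impossibility above the threshold

Let $\theta\to0$, and let $\Xi_0,\Xi_1$ be independent matrices with the law of $\Xi$. Put
$$\Xi=\sqrt{1-\theta^2}\,\Xi_0+\theta\,\Xi_1,\qquad B=\Xi(\Xi^\top\Xi)^{-1/2},\qquad B_0=\Xi_0(\Xi_0^\top\Xi_0)^{-1/2}.$$
Let $\Omega_0$ be the event that the singular values of $\Xi,\Xi_0,\Xi_1$ lie in $[1/2,2]$. On $\Omega_0$, the difference $b_x=g_0(B_0^\top x)-g_0(B^\top x)$ satisfies
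$$|b_x|\le C\theta w(x),\qquad w(x)=|\Xi_0^\top x|+|\Xi_1^\top x|.\tag{A.7}$$

**Lemma 3.** *Assume normal errors. Suppose that, on an event $\Omega\subset\Omega_0$ of probability tending to one, there is $g\in\mathcal G$ whose values $g(B^\top x)$ on the support are measurable in $(\Xi_0,\Xi_1)$ and satisfy*
$$nE\{1_\Omega|g(B^\top\mathbf X)-g_0(B_0^\top\mathbf X)|^2\}=o(p).$$
*Then, for every estimator and all $\Theta_p$ with uniform probability bounded away from zero, $\inf_{\mathcal S\in\Theta_p,g\in\mathcal G}P\{\Delta(\hat{\mathcal S},\mathcal S)\le\theta/4\}\to0$.*

**Proof.** Consider two joint laws of $\Xi_0$, $\Xi_1$, and the data. Under $P_0$, the regression function is $g_0(B_0^\top x)$. Under $P_1$, it is changed to $g(B^\top x)$ on $\Omega$. Then $KL(P_1,P_0)=o(p)$. Let $\mathcal E=\Omega\cap\{\Delta(\hat{\mathcal S},\mathrm{span}\,B)\le\theta/4\}$.

On $\mathcal E$, the first column of $\Xi$ is within $\theta/2$ of $\hat{\mathcal S}$. Under $P_0$, $\Xi_1$ is independent of $(\Xi_0,\hat{\mathcal S})$. Anderson's inequality gives $P_0(\mathcal E)\le P(\chi^2_{p-d}\le p/4)\le e^{-cp}$. From
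$$P_1(\mathcal E)\log\{1/P_0(\mathcal E)\}\le KL(P_1,P_0)+\log2$$
we get $P_1(\mathcal E)\to0$. The span of $B$ is uniform, so the claim follows. $\square$

**Proof of Theorem 2.** For a fixed $C_0$, take $\theta=4C_0\sqrt{p/n}$ and
$$\mathcal T=\{x:\mu(x)\ge e^{-(1+\epsilon/3)H}\},\qquad r^d=e^{-(1+2\epsilon/3)H}.$$
Call $x$ isolated if $x\in\mathcal T$ and $|B^\top(x-x')|>2r$ for all other $x'\in\mathcal T$. By (A2) and (A3), the probability that $\Omega_0$ holds and $\mathbf X$ is not isolated is at most
$$\kappa=\mu(\mathcal T^c)+e^{(1+\epsilon/3)H}(Cr\sqrt p)^d\to0.$$
Choose $R\to\infty$ with $R\le p$ and $R^2\kappa\to0$. Let $S$ be the set of isolated points with $w(x)\le R$. Take a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and set
$$g(v)=g_0(v)+\sum_{x\in S}b_x\,\chi\{(v-B^\top x)/r\}.$$
The supports of the summands are disjoint. Therefore
$$\|g-g_0\|_s\le CR\theta r^{-s}\le Cp^{3/2}e^{-\epsilon sH/(3d)}\to0.$$
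The difference $g(B^\top x)-g_0(B_0^\top x)$ vanishes on $S$ and is at most $C\theta\{w(x)+R\}$ elsewhere. Since $Ew(\mathbf X)^4\le C$, its mean square on $\Omega_0$ is $o(\theta^2)=o(p/n)$. Lemma 3 applies. $\square$

### A.4. The binary design

Write $\xi$ for $\Xi$, which is now a vector, and measure entropies in bits. Linearly independent integer vectors $v_1,\dots,v_k$ have Gram determinant at least one. Hence
$$P(|\xi^\top v_j|\le\delta_j\text{ for all }j)\le(2\sqrt p)^k\prod_j\delta_j.\tag{A.8}$$
The moment arguments below are in the tradition of random number partitioning (Karmarkar et al. (1986)).

Put $m(t)=0$ for $t\le s$. For $t>s$, put
$$m(t)=\min\{t+\rho-T(\rho):0\le\rho\le1,\ T(\rho)\ge t\},\qquad\min\emptyset=\infty.$$
The concave function $T(\rho)-\rho$ has maximum $s$ at $\rho_0$. Thus $m(t)=t-s$ on $[s,s+\rho_0]$, and $m(T(\rho))=\rho$ for $\rho_0\le\rho\le\rho_1$. Consequently,
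$$e_s(\gamma)=\sup\{t:2t+m(t)\le\gamma\}.\tag{A.9}$$

**Lemma 4.** *Let $t>s$, $m'<m(t)$, and $B=\xi/|\xi|$. Call a vertex $x$ of the cube crowded if there are distinct vertices $x_1,\dots,x_s\ne x$ with $\prod_j|B^\top(x_j-x)|\le2^{-tp}$. With probability tending to one, the fraction of crowded vertices is at most $2^{-m'p}$.*

**Proof.** Put $v_j=(x-x_j)/2$, and let $u_j\in\{0,1\}^p$ indicate its support. The $u_j$ are distinct and nonzero, and they satisfy the same linear relations as the $v_j$. With probability tending to one, $|\xi|\le2$ and $4^{-p}\le|\xi^\top v|\le2\sqrt p$ for all nonzero $v\in\{0,\pm1\}^p$. Round $|\xi^\top v_j|$ up to a power of two, written $2^{-a_jp}$, and order the vectors so that $a_1\ge\dots\ge a_s$. Then $\sum a_j\ge t-o(1)$.

Classify configurations by $(a_j)$ and by the empirical law of the rows of $(u_1,\dots,u_s)$. There are $p^{O(1)}$ classes. Let $1=j_1<\dots<j_r$ be the indices at which the rank increases, and put $j_{r+1}=s+1$. Let $H_i$ be the entropy of a random row of $(u_{j_1},\dots,u_{j_i})$, and let $\varrho_i$ be the probability that this row is nonzero. Put $S_i=\sum_{l\le i}a_{j_l}$.

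In a given class there are at most $2^{pH_i}$ choices of $(u_{j_l})_{l\le i}$, and at most $2^{p(H_i+\varrho_i)}$ choices of $(v_{j_l})_{l\le i}$. Apply (A.8) and Markov's inequality. With probability tending to one, every class that occurs satisfies
$$S_i\le H_i+\varrho_i+o(1)\quad\text{for all }i,\tag{A.10}$$
and, for each $i$, it accounts for a fraction at most $2^{-p\{S_i-H_i-o(1)\}}$ of the vertices. By passing to convergent subsequences of classes, we may drop the $o(1)$ terms. It then suffices to find $i$ with $S_i-H_i\ge m(t)$.

Put $e_l=a_{j_l}-1$ and $k_l=j_{l+1}-j_l$. Let $i$ be the last index with $e_i>0$, which exists because $t>s$. Then
$$t-s\le\sum_{l\le i}k_le_l.$$

*Case 1: $k_l=1$ for all $l\le i$.* Here $t\le S_i+s-i$. Append $s-i$ independent fair bits to the random row of length $i$. The result has entropy $H_i+s-i$ and is nonzero with some probability $\rho\ge\varrho_i$. Therefore $H_i+s-i\le T(\rho)-\rho$. By (A.10), $T(\rho)\ge t$. Hence $m(t)\le t+\rho-T(\rho)\le S_i-H_i$.

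*Case 2: $k_l>1$ for some $l\le i$.* Two distinct nonzero binary vectors are linearly independent, so $k_1=1$ and $s\ge3$. Put $D=i-H_i$ and $E=\sum_{l\le i}e_l$. By (A.10), $0<E\le1-D$.

Some $u_j$ is a combination of the first $i$ basis vectors with at least two nonzero coefficients. As the two corresponding bits vary, the combination takes at least three values. So at most three quarters of the $2^i$ rows give a value in $\{0,1\}$, and $D\ge\log_2(4/3)$.

Kupavskii and Weltge (2022, Theorem 1) prove the following. If $\mathcal A$ and $\mathcal B$ both span $\mathbb R^l$, and $a^\top b\in\{0,1\}$ for all $a\in\mathcal A$ and $b\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(l+1)2^l$. For $l\le i$, take for $\mathcal B$ the rows of the first $l$ basis vectors. Take for $\mathcal A$ the coefficient vectors of $0,u_1,\dots,u_{j_{l+1}-1}$ in that basis. Since $|\mathcal B|\ge2^{H_l}\ge2^{l-D}$,
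$$\sum_{l'\le l}(k_{l'}-1)\le(l+1)(2^D-1).$$
The left side is zero for $l=1$, so it is always at most $\tfrac32l(2^D-1)$. The $e_l$ are nonincreasing, and summation by parts gives
$$t-s\le E\{1+\tfrac32(2^D-1)\}.\tag{A.11}$$
Since $E<2/3$ and $2^D-1\le D$, we get $t-s\le E+D=S_i-H_i$.

It remains to check that $t-s\le\rho_0$, for then $m(t)=t-s$. The function $(1-D)\{1+\frac32(2^D-1)\}$ decreases on $[\log_2(4/3),1]$. Thus (A.11) gives $t-s\le\frac32\log_2\frac32<15/16$, which suffices for $s\ge4$. If $s=3$, then $i=2$ and there are at most two nonzero rows, hence at most five signed rows. So $H_2+\varrho_2\le\log_25$, and $t-s\le2E\le2\log_2(5/4)<7/8$. $\square$

For the upper bound we show that tight clusters exist and carry information in every direction. Fix $\rho\in(0,1)$ and $t$ with $s<t<T(\rho)$, and now put $\delta=2^{-tp/s}$.

Take a $p\times(s+1)$ sign matrix in which each of the $2^s-1$ pairs $\pm\omega$ of nonconstant rows accounts for $\lfloor\rho p/(2^s-1)\rfloor$ rows, the other rows being constant. Let $\mathcal C$ be its orbit under signed permutations of the rows. Then
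$$|\mathcal C|=2^{p\{1+T(\rho)-\rho+o(1)\}}.$$
Write its elements as $\mathbf x=(x_0,\dots,x_s)$, and write $E_{\mathbf x}$ for the average over $\mathcal C$.

Fix a bounded interval $J$ of positive length. Put $z=\xi^\top x_0$ and $y_j=\xi^\top(x_j-x_0)/\delta$. Let $1_{\mathbf x}$ indicate that $z\in J$ and $y_j\in[2j-1,2j]$ for $1\le j\le s$. On this event the divided difference weights $c_j=\prod_{l\ne j}(y_j-y_l)^{-1}$, $0\le j\le s$, are bounded. Define
$$\ell=\sum_jc_jx_j,\qquad M=\delta^{-s}E_{\mathbf x}(1_{\mathbf x}\ell\ell^\top),\qquad W(x)=2^p\delta^{-s}E_{\mathbf x}\Big\{1_{\mathbf x}\,\ell\sum_jc_j1(x_j=x)\Big\}.$$
The weights annihilate polynomials of degree less than $s$, so $\xi^\top\ell=0$.

**Lemma 5.** *With probability tending to one,*
$$cQ_\xi\preceq M\preceq CQ_\xi,\qquad 2^{-p}\sum_x|W(x)|^2\le2^{p\{t+\rho-T(\rho)+o(1)\}}.$$

**Proof.** *The bound on $W$.* Every cluster has affine dimension $s$. Fix $\mathbf x$, and consider clusters $\mathbf x'$ that share a vertex with it and for which the union has affine dimension $s+k$. The affine hull of the union is determined by $k$ further vertices, and it contains at most $2^{s+k}$ vertices. So there are at most $C2^{kp}$ such $\mathbf x'$. By (A.8), each has $E_\xi(1_{\mathbf x}1_{\mathbf x'})\le p^{O(1)}\delta^{s+k}$. Since $2^p\delta\le1$,
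$$E_\xi\,2^{-p}\sum_x|W(x)|^2\le p^{O(1)}2^p\delta^{-s}/|\mathcal C|.$$
Markov's inequality gives the second assertion.

*Degenerate pairs.* Let $\omega\in\{\pm1\}^{s+1}$ have the limiting law of a row of a random $\mathbf x$. For a subspace $U$ of $\mathbb V=\{a\in\mathbb R^{s+1}:\sum a_j=0\}$, let $\mathcal H(U)$ be the entropy of the restriction to $U$ of the map $a\mapsto\omega^\top a$. Then $\mathcal H(\mathbb V)=T(\rho)$. We claim that
$$\mathcal H(U)\ge T(\rho)\dim(U)/s.\tag{A.12}$$
This follows from a standard symmetry argument. The difference of the two sides is submodular and takes finitely many values, so a sum of minimizing subspaces is again a minimizer. The difference is invariant under coordinate permutations, which act irreducibly on $\mathbb V$. A negative minimum would therefore be attained at $\mathbb V$, where the value is zero.

Let $\mathbf x,\mathbf x'$ be independent. The space $\{(a,a')\in\mathbb V^2:\mathbf xa=\mathbf x'a'\}$ is determined by the set of rows of $(\mathbf x,\mathbf x')$, so it has boundedly many possible values. Given $\mathbf x$, a value of dimension $i$ prescribes $\mathbf x'$ on an $i$-dimensional subspace $U$. The restriction of $\mathbf x'$ to $U$ is uniform on an orbit of size $2^{p\{\mathcal H(U)+o(1)\}}$. For these pairs, the $2s$ differences $x_j-x_0$ and $x_j'-x_0'$ have rank $2s-i$. By (A.8) and (A.12), their contribution to $\delta^{-2s}E(1_{\mathbf x}1_{\mathbf x'})$ is at most
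$$\delta^{-i}2^{-p\{iT(\rho)/s-o(1)\}}.\tag{A.13}$$
This is exponentially small for $i\ge1$, because $T(\rho)>t$.

*The matrix $M$.* Since $M\xi=0$,
$$\mathcal D=\|M\|_F^2-\frac{(\mathrm{tr}M)^2}{p-1}=\Big\|M-\frac{\mathrm{tr}M}{p-1}Q_\xi\Big\|_F^2.$$
Let $G=(x_0,x_1-x_0,\dots,x_s-x_0)$, define $G'$ likewise, and put $R=G^\top G'/p$. The matrix $\Sigma=G^\top G/p$ is constant on $\mathcal C$ and has a nonsingular limit. For $\|R\|\le r$, with $r$ small and fixed, let $\phi_R$ be the normal density of $(G^\top\xi,G'^\top\xi)$. With $b=(0,c_1,\dots,c_s)^\top$, define
$$\Psi_1(R)=\int(b^\top Rb')^2\phi_R(z,\delta y,z',\delta y'),\qquad\Psi_2(R)=\int(b^\top\Sigma b)(b'^\top\Sigma b')\phi_R(z,\delta y,z',\delta y').$$
The integrals are over $(z,y,z',y')$ in the two boxes that define $1_{\mathbf x}1_{\mathbf x'}$. The derivatives of $\Psi_1$ and $\Psi_2$ of each order are bounded uniformly in $p$.

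By Hoeffding's inequality, $\sqrt p\,R$ has sub-Gaussian entries. Together with (A.8) and (A.13), this shows that pairs with $\|R\|>r$ contribute an exponentially small amount to $E\|M\|_F^2$ and $E(\mathrm{tr}M)^2$. Hence
$$E(\mathrm{tr}M/p)^2=\Psi_2(0)+o(1)=(E\,\mathrm{tr}M/p)^2+o(1),$$
and $E\,\mathrm{tr}M/p$ is bounded above and away from zero. Let $\Psi$ be the Taylor polynomial of degree four of $\Psi_1-\Psi_2/(p-1)$ at zero. Since $E\|R\|^5=O(p^{-5/2})$,
$$E\mathcal D=p^2E\Psi(R)+o(1).\tag{A.14}$$

Now repeat the construction with a Haar orthogonal matrix in place of the random signed permutation. Formula (A.14) still holds. Indeed, $\sqrt p\,R$ is again sub-Gaussian. The determinant of the joint covariance is $(\det\Sigma)^2$ times a product of $s+1$ independent beta variables with first parameters $p/2-O(1)$ and bounded second parameters. Its inverse therefore has bounded mean, and the Cauchy-Schwarz inequality disposes of $\|R\|>r$. In the Haar model, $M$ is invariant under rotations fixing $\xi$, so $\mathcal D=0$.

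The moments of $R$ of order at most three agree in the two models. Both groups contain $-I$, and a uniform element $O$ of either has $E(O_{ab}O_{a'b'})=1(a=a',b=b')/p$. In both models $\sqrt p\,R$ converges, with all moments, to a centered normal matrix with covariance $\lim\Sigma\otimes\Sigma$. For signed permutations, this follows by conditioning on the permutation and applying the central limit theorem to the signs. The fourth moments of $R$ therefore agree up to $o(p^{-2})$. By (A.14), $E\mathcal D\to0$ for the cube, which proves the first assertion. $\square$

**Proof of Theorem 3.** *Lower bound.* Let $t>e_s(\gamma)$, and use Section A.3 with $\theta=4C_02^{-tp}$. By (A.7), $|b_x|\le C\theta\sqrt p$. If $t\le s$, then $2t>\gamma$, and Lemma 3 applies with $g=g_0$.

Otherwise choose $t'$ with $\max\{s,e_s(\gamma)\}<t'<t$. By (A.9), there is $m'<m(t')$ with $2t+m'>\gamma$. Define crowding with $t'$. At the nodes $B^\top x$, which are almost surely distinct, prescribe the value $0$ if $x$ is crowded and $b_x$ otherwise. A divided difference of order $s$ is a sum of $s+1$ values, each divided by the product of the differences between its node and the other $s$ nodes. Only uncrowded vertices contribute. So every such divided difference is at most $\kappa=C\theta\sqrt p\,2^{t'p}$ in absolute value, and $\kappa$ is exponentially small.

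Favard's theorem states that finitely many data with divided differences of order $s$ bounded by $\kappa$ have an interpolant $f$ with $\|f^{(s)}\|_\infty\le C_s\kappa$ (see de Boor (1975)). The nodes run from $-\|B\|_1$ to $\|B\|_1$ with gaps at most $2$. With probability tending to one, $s$ of them are thus at mutual distance at least one. Polynomial interpolation at these nodes bounds $f$ and its lower derivatives by $p^{O(1)}\kappa$ on $[-2\sqrt p,2\sqrt p]$. Multiplying by a cutoff equal to one on $[-\sqrt p,\sqrt p]$ gives $\|f\|_s\to0$.

Thus $g=g_0+f\in\mathcal G$, and $g(B^\top x)=g_0(B_0^\top x)$ at all uncrowded vertices. By Lemma 4, the quantity in Lemma 3 is at most $Cnp\,\theta^22^{-m'p}\to0$.

*Upper bound.* If $\gamma\le2s$ and $0<t<\gamma/2$, apply Theorem 1 to a subsample of size $\lfloor2^{\gamma'p}\rfloor$ with $2t<\gamma'<\gamma$.

Let $\gamma>2s$ and $s<t<e_s(\gamma)$. By (A.9), we can choose $\rho\in(0,1)$ with $T(\rho)>t$ and $3t+\rho-T(\rho)<\gamma$. Theorem 1, applied to a subsample, gives a pilot line within $2^{-3p/2}$ of $\mathcal S$ with probability tending to one.

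By (L1) and the bounds on $g'$ and $g''$, there is a fixed finite family of intervals with the following property. For every $g\in\mathcal G$ and every $\alpha$ close enough to $\pm1$, $|g'(\alpha z)|\ge c$ throughout one of them. Take a compact set of vectors $\xi$, of probability tending to one, on which $|\xi|=1+o(1)$ and the bounds of Lemma 5 hold for all these intervals. Let $\Theta_p$ consist of the lines they span, intersected with the generic set used for the pilot. Let $\mathcal N$ be a $\delta^s$-net of the compact set, with $\log|\mathcal N|=O(p^2)$.

Write $\bar Y_x$ for the mean response at $x$. Among the $\xi\in\mathcal N$ whose span is within $2^{-p}$ of the pilot, choose one that minimizes
$$\max_J\Big|2^{-p}\sum_xW_{\xi,J}(x)\bar Y_x\Big|,\tag{A.15}$$
and estimate $\mathcal S$ by its span.

With probability tending to one, every vertex is observed at least $n2^{-p-1}$ times. By Lemma 5, the choice of $\rho$, and a Gaussian union bound, replacing $\bar Y_x$ by $g(B^\top x)$ changes (A.15) by $o_P(\delta^s)$, uniformly over $\mathcal N$.

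For a candidate $\xi$, write $B=\alpha\xi+\theta u$, where $u\perp\xi$ is a unit vector and $0\le\theta\le2^{1-p}$. When $1_{\mathbf x}=1$, Taylor's theorem gives
$$\sum_jc_jg(B^\top x_j)=\theta g'(\alpha z)\,u^\top\ell+O(\delta^s+\theta\delta\sqrt p+\theta^2p).$$
Multiply by $\delta^{-s}1_{\mathbf x}\ell$ and average over $\mathcal C$. The left side becomes $2^{-p}\sum_xW(x)g(B^\top x)$. Here $|\ell|^2\asymp p$, so $\delta^{-s}E_{\mathbf x}1_{\mathbf x}\le C\,\mathrm{tr}M/p\le C$. The noiseless version of (A.15) is therefore at most $Cp(\theta+\delta^s)$.

For a lower bound, take the inner product with $u$ and use the interval on which $|g'(\alpha z)|\ge c$. The sign of $g'(\alpha z)$ is constant there, and $u^\top Mu\ge c$. So the noiseless version of (A.15) is at least $c\theta-C\sqrt p\,\delta^s$.

Some candidate has $\theta\le2\delta^s$. The minimizer therefore has $\theta\le Cp\,\delta^s=Cp\,2^{-tp}$ with probability tending to one. Since $t$ can be taken arbitrarily close to $e_s(\gamma)$, the proof is complete. $\square$
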